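\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}

\title{From triplets to all trees: uniqueness of maximum likelihood under
Jukes--Cantor with infinitely many states, or with monophyletic data of low divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the likelihood of the edge lengths of a fixed binary tree, with any number of leaves, under the $k$-state Jukes--Cantor model, with or without molecular clock. For $k=\infty$ (the infinite-alleles model) we prove that the log-likelihood is concave for all data. If the data are possible on the tree and contain a constant site, the maximum is unique, its value can be approximated in polynomial time, and it depends analytically on the data wherever no edge has length zero.

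For finite $k$, including $k=4$, we prove the same uniqueness and analyticity under two conditions: at each variable site every state occupies one side of an edge, and the parsimony score per site is below an absolute constant. Without a clock no other site pattern can be admitted, since each of them produces two local maxima at arbitrarily low divergence. The proofs reduce the sign of a Hessian on $n$ leaves to its sign on triplets, where it follows from a sum of squares.
\end{abstract}

\section{The $k$-state Jukes--Cantor model on $n$ leaves, and the question of Chor--Hendy--Snir}

The data of a phylogenetic problem are homologous characters of $n$ species, arranged in an alignment. Each column, or \emph{site}, assigns a state to each species, and such an assignment is a \emph{pattern}. Sites are taken to be independent and identically distributed, so only the frequencies $f_\chi$ of the patterns $\chi$ matter. We normalize $\sum_\chi f_\chi=1$, and write $f_0$ for the total frequency of the constant patterns.

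The species are the leaves of an unrooted binary tree $T$, with $n\ge3$ and edge set $E$. Each edge has a length $t_e\in[0,\infty)$, and $|t|=\sum_e t_e$. A pattern is generated by \emph{cutting} each edge independently with probability $1-\ee^{-t_e}$, and giving one state to each component of what remains.

For $2\le k<\infty$ these states are independent and uniform among $k$ possibilities. This is the Jukes--Cantor model, whose transition matrix on an edge of length $u$ is
\[
Q_u(a,b)=\ee^{-u}\,\mathbf 1[a=b]+(1-\ee^{-u})/k .
\]
The case $k=4$ is JC69, and $t_e=4q_e$ in the notation of \cite{CHS,AA}. For $k=\infty$ every component receives a new state, and the pattern is the resulting partition of the leaves. This is the infinite-alleles model of Kimura and Crow \cite{KC}, called the random cluster model in \cite{MS}.

Let $P_\chi(t)$ be the probability of $\chi$, and $P^e_\chi(t)$ its probability given that $e$ is cut. Writing $\partial_e=\partial/\partial t_e$, we have
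\begin{equation}\label{cut}
\partial_eP_\chi=P_\chi^e-P_\chi,\qquad\text{and hence}\qquad \partial_e\log P_\chi\ge-1 .
\end{equation}
The function to be maximized is
\[
\ell_f(t)=\sum_{\chi:\,f_\chi>0} f_\chi\log P_\chi(t)\in[-\infty,0].
\]

Without a clock, the domain is the cone $\CC_{\rm free}=[0,\infty)^E$. To impose a \emph{molecular clock} (MC), subdivide an edge $e_0$ by a root $o$. Give the vertices heights $h_v$ that vanish at the leaves and do not increase away from $o$. A rooted edge has length $h_{\rm top}-h_{\rm bottom}$, and $t_{e_0}$ is the sum of the lengths of its two halves. The map $h\mapsto t$ is linear and injective, and its image is a cone $\CC_{\rm MC}$. The letter $\CC$ denotes either cone.

Fukami and Tateno \cite{FT} showed that the likelihood is unimodal in each single length. It need not be so in all lengths together: Steel \cite{St} gave an example with several maxima on four leaves, and many more appear in \cite{CHHP}. Simulations suggest that this is uncommon on trees that fit the data well \cite{RS}.

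Global results in the positive direction have concerned very small trees. With a clock and $k=2$, triplets were solved in \cite{Y} and four leaves in \cite{CKS}. Chor, Hendy and Snir \cite{CHS} treated the clock triplet with $k=4$. They asked whether its maximum is unique, and whether four leaves could be handled. Alonso and \'Alvarez \cite{AA} obtained uniqueness and analytic dependence for this triplet, on a polyhedral region of data, by a computer study of the Hessian at the critical points.

For trees of arbitrary size and $k=2$, Clancy, Lyu and Roch \cite{CLR} proved strong concavity in a box around the true lengths, with high probability, for large samples from a tree with short edges. For arbitrary two-state data, a fully polynomial approximation scheme would imply $\mathrm{RP}=\mathrm{NP}$ \cite{FG}.

We obtain results that are global and deterministic, and hold on every binary tree.
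\begin{itemize}
\item For $k=\infty$ the function $\ell_f$ is concave for all data. If it is not identically $-\infty$ and $f_0>0$, it has a unique maximum, with or without MC (Theorem~\ref{infinite}).
\item For finite $k$ it has a unique local maximum, with or without MC, if all observed patterns are monophyletic and the parsimony score per site is below an absolute constant (Definition~\ref{region} and Theorem~\ref{finite}).
\item Without MC, the last statement fails as soon as any other pattern is allowed (Theorem~\ref{converse}).
\end{itemize}

\noindent\textbf{Remark.} As in \cite{AA}, the lengths are the variables and the frequencies are the \emph{parameters}. Since maxima may lie on the boundary, we call a point $t$ of a convex set $K$ \emph{stationary} on $K$ if $\ell_f(t)>-\infty$ and $\nabla\ell_f(t)\cdot(t'-t)\le0$ for all $t'\in K$. Local maxima are understood to have finite value, so they are stationary. The \emph{interior} of $\CC$ is the set where all edges have positive length (all rooted edges, under MC).

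\section{Uniqueness of the ML and analytic dependence on the parameters for infinitely many states}

Our question is the following: \emph{does the uniqueness seen on triplets survive on a tree of any size?} For $k=\infty$ it does.

\begin{theorem}\label{infinite}
Let $k=\infty$ and let $T$ be any binary tree.
\begin{itemize}
\item[\rm(i)] Every $\log P_\chi$ is concave on $[0,\infty)^E$. Hence, for all data, a stationary point of $\ell_f$ on a convex set of lengths is a global maximum on that set.
\item[\rm(ii)] If $\ell_f\not\equiv-\infty$ and $f_0>0$, then $\ell_f$ has exactly one stationary point $t^*(f)$ on $\CC$. It is continuous in such $f$, and real analytic wherever it lies in the interior of $\CC$.
\item[\rm(iii)] For an alignment of $N$ sites as in {\rm(ii)} and $0<\gamma<1$, a point $t\in\CC$ with $\ell_f(t)\ge\ell_f(t^*)-\gamma$ can be computed in time polynomial in $n$, $N$ and $\log(1/\gamma)$.
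\end{itemize}
\end{theorem}

The essential case is the pattern in which all leaves differ. For a binary tree $S$ with edge lengths, possibly a single edge, let $R_S$ be the probability that no two leaves are joined by an uncut path. At a point where $R_S>0$ put
\[
\lambda_e=\partial_e\log R_S,\qquad M=-\operatorname{Hess}\log R_S .
\]
The sets of edges that separate all leaves are the spanning sets of a cographic matroid. For this reason the theory of Lorentzian polynomials \cite{BH} suggests that $M$ is positive semidefinite. We need definiteness and a lower bound, and we prove both directly.

\subsection{The sign of the Hessian on a triplet}

\begin{lemma}\label{triplet}
Let $S$ have three leaves and lengths $u_1,u_2,u_3$, with $R_S>0$. Put $s_i=\ee^{u_i}-1$, $p=s_1s_2+s_1s_3+s_2s_3$ and $q=s_1s_2s_3$. Then $M$ is invertible and, with $\{i,j,l\}=\{1,2,3\}$, we have $\lambda_i=(s_j+s_l)/(p+q)$ and
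\begin{equation}\label{sos}
y^{\top}M^{-1}y=\frac{p+q}{p+2q}\sum_{i=1}^3\left(\frac{s_i^2\,y_i^2}{1+s_i}+\frac{s_js_l}{2}\,(y_j+y_l-y_i)^2\right).
\end{equation}
In particular $M$ is positive definite, and $M^{-1}\preceq2(s_1+s_2+s_3)\diag(1/\lambda_i)$.
\end{lemma}

\begin{proof}
The two formulas are computed in the Appendix. Since $R_S>0$, at least two of the $s_i$ are positive, so \eqref{sos} vanishes only at $y=0$. Moreover
\[
\lambda_i(M^{-1})_{ii}\le\frac{s_j+s_l}{p}\Bigl(s_i^2+\frac p2\Bigr)\le s_i+\frac{s_j+s_l}{2}.
\]
Thus the positive definite matrix $\diag(\sqrt{\lambda_i})\,M^{-1}\diag(\sqrt{\lambda_i})$ has trace at most $2(s_1+s_2+s_3)$, and the trace bounds its eigenvalues.
\end{proof}

\subsection{The sign of the Hessian on an arbitrary tree}

At an internal vertex $v$, measure the distance from $v$ to the nearest leaf in each of its three branches, and let $\sigma_v$ be the largest of the three. Let $\sigma_e$ be the maximum of $\sigma_v$ over the internal endpoints of $e$. Let $M_v$ be the $3\times3$ principal submatrix of $M$ indexed by the edges at $v$.

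\begin{proposition}\label{glue}
If $R_S>0$, then $M$ is positive definite, $\lambda_e>0$, and $\lambda_et_e\le1$. If $S$ is a single edge, then $M\ge\lambda_e/t_e$. Otherwise, padding matrices with zeros,
\begin{equation}\label{factor}
\det M=\frac{\prod_v\det M_v}{\prod_e M_{ee}},\qquad
M^{-1}=\sum_vM_v^{-1}-\sum_e\frac{\mathbf 1_e\mathbf 1_e^\top}{M_{ee}},
\end{equation}
where $v$ and $e$ run over internal vertices and internal edges. If moreover all $\sigma_e\le1$, then
\begin{equation}\label{strong}
M\succeq\diag\bigl(\lambda_e/(21\sigma_e)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Consider a branch at a vertex $v$, starting with the edge $e$. Let $x$ be the probability that $v$ is joined to a leaf of the branch, given that no two leaves of the branch are joined. If the branch is a single edge, $x=\ee^{-t_e}$. Otherwise, in terms of its two sub-branches,
\[
x=\ee^{-t_e}\,\frac{x'+x''-2x'x''}{1-x'x''}\ \ge\ \ee^{-t_e}\max(x',x'').
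\]
So the \emph{effective length} $-\log x$ of the branch is at most the distance from $v$ to any of its leaves.

Now fix an edge $e$, and call its two sides left and right. Conditioning on each side gives
\[
\log R_S=Z_{\rm left}+Z_{\rm right}+\log\bigl(1-\ee^{-(t_e+\alpha+\beta)}\bigr).
\]
Here $Z_{\rm left}$ and $\alpha\ge0$ depend only on the lengths to the left of $e$, while $Z_{\rm right}$ and $\beta\ge0$ depend only on those to the right. Hence $\lambda_e=1/(\ee^{t_e+\alpha+\beta}-1)$ and $M_{ee}=\lambda_e(1+\lambda_e)$. This proves the assertions about $\lambda_e$ and about a single edge.

If $g$ is to the left of $e$ and $g'$ is to the right, then $M_{ge}=M_{ee}\,\partial_g\alpha$, $M_{eg'}=M_{ee}\,\partial_{g'}\beta$ and $M_{gg'}=M_{ee}\,\partial_g\alpha\,\partial_{g'}\beta$. Therefore
\begin{equation}\label{markov}
M_{gg'}=M_{ge}M_{eg'}/M_{ee}.
\end{equation}

Next fix an internal vertex $v$. Up to a factor independent of the three lengths at $v$, the function $R_S$ is the triplet function evaluated at the effective lengths of the three branches. Each effective length is the corresponding $t_e$ plus a term independent of these three lengths. So $M_v$ is the matrix of Lemma~\ref{triplet}, and it is positive definite.

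Let $e$ be internal. Let $M_L$ and $M_R$ be the principal submatrices indexed by the two sides of $e$, each including $e$. By \eqref{markov}, the Schur complement of $M_{ee}$ in $M$ is block diagonal, and its blocks are the Schur complements of $M_{ee}$ in $M_L$ and $M_R$. So $M$ is positive definite if $M_L$ and $M_R$ are, and then
\[
\det M=\frac{\det M_L\det M_R}{M_{ee}},\qquad
M^{-1}=M_L^{-1}+M_R^{-1}-\frac{\mathbf 1_e\mathbf 1_e^\top}{M_{ee}}.
\]
Both submatrices inherit \eqref{markov}. Splitting until only the $M_v$ remain proves definiteness and \eqref{factor}.

Finally, $M^{-1}\preceq\sum_vM_v^{-1}$, and $s_i\le\ee^{\sigma_v}-1$ at $v$. Lemma~\ref{triplet} gives $M^{-1}\preceq\diag\bigl(12(\ee^{\sigma_e}-1)/\lambda_e\bigr)$, and \eqref{strong} follows.
\end{proof}

The passage from \eqref{markov} to \eqref{factor} is classical for decomposable Gaussian models \cite{L}. A product formula along paths for the two-state Hessian appears in \cite{CLR}.

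\begin{proof}[Proof of Theorem~\ref{infinite}]
(i) Each block of $\chi$ spans a subtree of $T$. If two of these subtrees meet, then $P_\chi\equiv0$. Otherwise, call an edge \emph{active} for $\chi$ if it lies in none of them. Separate the active edges from each other at the vertices of these subtrees. They fall into edge-disjoint binary trees $S$, and the leaves of each $S$ lie in the subtrees of distinct blocks.

The pattern is $\chi$ exactly when no inactive edge is cut and no two leaves of any $S$ are joined. Thus
\begin{equation}\label{decomp}
\log P_\chi=-\sum_{e\text{ inactive}}t_e+\sum_S\log R_S .
\end{equation}
Positivity of $P_\chi(t)$ depends only on the support of $t$, and is preserved when the support grows. So $\{P_\chi>0\}$ is convex, and Proposition~\ref{glue} gives concavity.

(ii) Since $\ell_f\le-f_0|t|$, a maximum exists, and by (i) the stationary points are the maxima. Let $E_f$ be the set of edges active for some observed pattern. By \eqref{decomp}, $\ell_f$ is the sum of $-\sum_{e\notin E_f}t_e$ and a function of $(t_e)_{e\in E_f}$ with negative definite Hessian. Hence any two maxima agree on $E_f$. On $\CC_{\rm free}$ they vanish outside $E_f$, so they coincide.

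Under MC, let $h,h'$ be the heights of two maxima, and let $a,b$ be the children of $o$. Put $h''=\min(h,h')$, except that if $e_0\in E_f$ we put $h''_o=(t_{e_0}+h''_a+h''_b)/2$. In that case $|h''_a-h''_b|\le t_{e_0}$, because the same holds for $h$ and $h'$.

In both cases $h''$ is feasible, gives the same lengths on $E_f$, and satisfies $h''\le h$ and $h''\le h'$. The total length is $h_o+\sum_vh_v$, which is strictly increasing in each height. Maximality therefore forces $h=h''=h'$.

Let $f^{(j)}\to f$. The points $t^*(f^{(j)})$ stay bounded; let $t$ be a limit point. The function $(f,t)\mapsto\ell_f(t)$ is upper semicontinuous, and it is continuous in $f$ at interior points $t'$. So $\ell_f(t)\ge\ell_f(t')$ for every interior $t'$, whence $t=t^*(f)$. This is continuity.

If $t^*$ is interior, the Hessian at $t^*$ is negative definite on the span of $\CC$. Indeed, a null direction vanishes on $E_f$, so $\ell_f$ is affine along it, and hence constant near $t^*$. This contradicts uniqueness. The implicit function theorem now gives analyticity.

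(iii) Choose $t^1\in\CC$ with integer entries in $[1,2n]$. Then $\ell_f(t^1)\ge-|t^1|$, so $|t^*|\le N|t^1|$. Put $\zeta=\gamma/(2|t^1|)$. By \eqref{cut}, $\ell_f(t^*+\zeta t^1)\ge\ell_f(t^*)-\gamma/2$. It is thus enough to maximize within $\gamma/2$ on the polytope
\[
\{t\in\CC:\ t_e\ge\zeta\text{ for all }e,\ \ |t|\le N|t^1|+1\}.
\]
There $\ell_f$ is concave and $-1\le\partial_e\ell_f\le1/\zeta$. Its value and gradient can be approximated in polynomial time by \eqref{decomp} and the recursion in the proof of Proposition~\ref{glue}. The ellipsoid method \cite{GLS} gives the result.
\end{proof}

\section{Uniqueness of the ML and analytic dependence on the parameters for finitely many states}

From now on $2\le k<\infty$, and $\ell_f$ need not be concave. As in \cite{AA}, we deduce uniqueness from the sign of the Hessian at the stationary points. The underlying principle is that of \cite{MSS,Ch}. We need a version that allows maxima on the boundary.

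\begin{lemma}\label{pass}
Let $K\subset[0,\infty)^E$ be compact and convex, with $\ell_f\not\equiv-\infty$ on $K$. If every stationary point on $K$ is a strict local maximum on $K$, then there is exactly one.
\end{lemma}

\begin{proof}
A global maximum is stationary. Suppose that $a\ne b$ are stationary. Let $c$ be the supremum of the levels $c'$ for which $a$ and $b$ lie in one component of $K\cap\{\ell_f\ge c'\}$. It is finite, since $\ell_f$ is finite on the segment $[a,b]$.

The intersection $Z$ of these nested compact components is connected and contains $a$ and $b$. On it $\ell_f\ge c$. No point of $Z_0=Z\cap\{\ell_f=c\}$ is a strict local maximum, for it would be isolated in $Z$. So no point of $Z_0$ is stationary.

A partition of unity gives a continuous map $y:Z\to K$ that fixes $a$ and $b$ and has $\nabla\ell_f(x)\cdot(y(x)-x)>0$ on $Z_0$. For small $s>0$, the map $x\mapsto x+s(y(x)-x)$ sends $Z$ to a compact connected subset of $K\cap\{\ell_f>c\}$ containing $a$ and $b$. This contradicts the choice of $c$.
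\end{proof}

\subsection{A suitable region of the parameters}

A \emph{clan} is the set of leaves on one side of an edge of $T$.

\begin{definition}\label{region}
A pattern $\chi$ is \emph{monophyletic} if it is constant or if, for every state that occurs, the leaves in that state form a clan. Let $r(\chi)$ be the number of states that occur. The \emph{admissible region} $\mathcal F(T,\varepsilon)$ is the polytope of frequency vectors supported on monophyletic patterns and satisfying
\[
\sum_\chi f_\chi\,(r(\chi)-1)\le\varepsilon .
\]
\end{definition}

The sum is the parsimony score per site. On a triplet every pattern is monophyletic. On any tree, so is every pattern that can be explained by one substitution.

\begin{theorem}\label{finite}
There is an absolute constant $\varepsilon_0>0$ with the following property. For every $2\le k<\infty$, every binary tree $T$ and every $f\in\mathcal F(T,\varepsilon_0)$, the function $\ell_f$ has exactly one stationary point on $\CC$, with or without MC. This point is the global maximum. It is continuous in $f$, and real analytic wherever it lies in the interior of $\CC$.
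\end{theorem}

No lower bound on the frequencies of variable patterns is required, and under MC the data need not be clock-like. Until the end of the proof, $f\in\mathcal F(T,\varepsilon)$ with $0<\varepsilon\le\varepsilon_0$. All constants, including those in $O(\cdot)$, are absolute, and $\varepsilon_0$ is small in terms of them.

We first express $P_\chi$ through the function $R$ of Section~2, by the pruning algorithm \cite{F}. Let $e(A)$ be the edge of a clan $A$. If $|A|>1$, let $A'$ and $A''$ be the two clans into which $A$ divides at the endpoint of $e(A)$ on its side. Each clan occurs as $A'$ or $A''$ for at most two clans $A$. With $s'=\ee^{u'}-1$ and $s''=\ee^{u''}-1$, put
\[
\psi(u',u'')=\log\Bigl(1+\frac{s's''}{k+s'+s''}\Bigr),\qquad J(u)=\frac{1+(k-1)\ee^{-u}}k .
\]
For a single leaf set $\psi_A=0$ and $K_A=1$. Define recursively
\[
u_A=t_{e(A)}+\psi_A,\qquad \psi_A=\psi(u_{A'},u_{A''}),\qquad K_A=K_{A'}K_{A''}\,J(u_{A'}+u_{A''}).
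\]
If $A$ and $A^c$ are the two clans of $e$, put $U_e=t_e+\psi_A+\psi_{A^c}$ and $c_e=\ee^{-U_e}$.

The function $\psi$ is nondecreasing, so $K_A$ is nonincreasing in every length. Also $\psi\le\min(u',u'')$. Hence $u_A$ is at most the length of any path that starts with $e(A)$ and ends at a leaf of $A$, and $U_e$ is at most the length of any leaf-to-leaf path through $e$.

Finally, $\psi$ is smooth in $(u',u'',1/k)\in[0,1]^2\times[0,\frac12]$ and vanishes when $u'u''=0$. So for $u',u''\le1$ we have
\begin{equation}\label{psi}
\psi=O(u'u''),\quad \partial_1\psi,\ \partial_1^2\psi=O(u''),\quad
\partial_2\psi,\ \partial_2^2\psi=O(u'),\quad \partial_1\partial_2\psi=O(1).
\end{equation}

\begin{lemma}\label{prune}
A constant pattern has probability $P_0=k^{-1}K_AK_{A^c}J(U_e)$, for any edge $e$ with clans $A,A^c$. In particular
\begin{equation}\label{const}
\partial_e\log P_0=-\frac{(k-1)c_e}{1+(k-1)c_e}\le-\frac{c_e}2 .
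\end{equation}
Let $\chi$ be monophyletic with state classes $A_1,\dots,A_r$, where $r\ge2$. Let $T_\chi$ be the binary tree obtained by shrinking each $A_i$ to a leaf with pendant edge $e(A_i)$. Give its edges the lengths $t^\chi_e=t_e+\sum_{i:\,e(A_i)=e}\psi_{A_i}$. Then
\begin{equation}\label{mono}
P_\chi=k^{-r}\,K_{A_1}\cdots K_{A_r}\,R_{T_\chi}(t^\chi).
\end{equation}
\end{lemma}

\begin{proof}
Comparing row sums and off-diagonal entries gives
\[
Q_{u'}(b,a)\,Q_{u''}(b,a)=J(u'+u'')\,Q_{\psi(u',u'')}(b,a).
\]
By induction, given the state $b$ at the endpoint of $e(A)$ farther from $A$, all leaves of $A$ are in state $a$ with probability $K_AQ_{u_A}(b,a)$. So a monochromatic clan may be replaced by one leaf on an edge of length $u_A$, at the cost of the factor $K_A$.

Both formulas follow. For the second, $r$ leaves show $r$ prescribed distinct states exactly when no two are joined and their $r$ components receive those states.
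\end{proof}

\begin{lemma}\label{edge}
For arbitrary patterns, if $1-f_0\le\varepsilon\le1/10$ and $\partial_e\ell_f(t)\ge0$, then $t_e\le U_e\le3\varepsilon$.
\end{lemma}

\begin{proof}
Given any states on a clan $A$, let $\pi_A$ be the conditional distribution of the state at the endpoint of $e(A)$ on the side of $A$. We claim that every entry of $\pi_A$ is at least $(1-\ee^{-\psi_A})/k$. This is clear for a leaf.

By induction, $\pi_A$ is the normalized entrywise product of two vectors $(1-x)/k+x\pi'$ and $(1-y)/k+y\pi''$. Here $x=\ee^{-u_{A'}}$, $y=\ee^{-u_{A''}}$, and $\pi',\pi''$ are probability vectors. Each entry of the product is at least $(1-x)(1-y)/k^2$, and the sum of the entries is at most $(1+(k-1)xy)/k$. The quotient of these bounds is $(1-\ee^{-\psi_A})/k$, as claimed.

As a function of $t_e$, $P_\chi$ is proportional to $1+z\ee^{-t_e}$, with $z=k\langle\pi_A,\pi_{A^c}\rangle-1$. By the claim, $z\ge-\ee^{-\psi_A-\psi_{A^c}}$. We may assume $c_e<1$, and then $\partial_e\log P_\chi\le c_e/(1-c_e)$. With \eqref{const}, the hypothesis gives $(1-\varepsilon)/2\le\varepsilon/(1-c_e)$, which implies $U_e\le3\varepsilon$.
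\end{proof}

Let $\lambda^\chi_e$ be the quantity $\lambda_e$ of the tree $(T_\chi,t^\chi)$. It is taken to be zero if $\chi$ is constant or $e$ is not in $T_\chi$. Put $\Lambda_e=\sum_\chi f_\chi\lambda_e^\chi$.

By \eqref{mono}, $\partial_e\log P_\chi=\lambda_e^\chi$ for $e$ in $T_\chi$, and this tree has $2r(\chi)-3$ edges. So \eqref{cut} and Proposition~\ref{glue} give
\begin{equation}\label{Lam}
0\le\Lambda_e\le1+\partial_e\ell_f,\qquad
\sum_\chi f_\chi\sum_{e\in T_\chi}\lambda_e^\chi\,t_e^\chi\le2\varepsilon .
\end{equation}

\subsection{Location of the stationary points}

For $b\ge1$, let $\CC^b$ be the compact part of $\CC$ defined by $\max_et_e\le b$ in the free case, and by $h_o\le b$ under MC. Fix a stationary point $t$ on $\CC^b$.

Under MC, the Karush--Kuhn--Tucker conditions provide multipliers $\nu_e\ge0$ on the rooted edges, with $\nu_et_e=0$, for which $F_e=\partial_e\ell_f+\nu_e$ is a \emph{flow}. This means two things.
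\begin{itemize}
\item If $e'$ and $e''$ are the edges just below $e$, then $F_e=F_{e'}+F_{e''}$.
\item The two values at the root have a nonnegative sum, which is zero if $h_o<b$.
\end{itemize}
On either half of $e_0$, the symbols $\partial_e$ and $\Lambda_e$ refer to $e_0$. By \eqref{cut}, $F_e\ge-1$.

\begin{lemma}\label{short}
Every edge has $t_e\le26\varepsilon$, and under MC $h_o\le13\varepsilon$.
\end{lemma}

\begin{proof}
In the free case, $t_e>0$ implies $\partial_e\ell_f\ge0$, and Lemma~\ref{edge} applies.

Under MC, follow the flow to find a path from $o$ to a leaf on which $F_e\ge0$. Its length is $H=h_o$. Let $D=\sum t_e\partial_e$, summed over the rooted edges of this path. Each of them of positive length has $\partial_e\ell_f\ge0$. Hence $D\ell_f\ge0$, and $D\log P_0\le-H/3$ by Lemma~\ref{edge} and \eqref{const}.

We claim that $D\psi_A\le(2+H)\psi_A$. Consider the edges of the path that lie in the branch of $A$, including $e(A)$. Let $d_A$ be the sum of their values $Dt_e$, plus the number of them that have no further edge of the path beyond them in the branch.

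Put $s_A=\ee^{u_A}-1$ and $s_A^\circ=\ee^{\psi_A}-1$. We show by induction that $Ds_A\le d_As_A$. The formula for $\psi$ gives $Ds_A^\circ\le(d_{A'}+d_{A''})s_A^\circ$; for a leaf, $s_A^\circ=0$. With $e=e(A)$ we have $s_A=(\ee^{t_e}-1)+\ee^{t_e}s_A^\circ$, and so
\[
Ds_A=(Dt_e)\,s_A+Dt_e+\ee^{t_e}Ds_A^\circ\le d_As_A .
\]
Here we used that $Dt_e\le\ee^{t_e}-1$, and that $Dt_e=0$ off the path. This completes the induction.

A path has two ends, so $d_{A'}+d_{A''}\le2+H$. Therefore $D\psi_A\le(2+H)s_A^\circ/(1+s_A^\circ)\le(2+H)\psi_A$, which is the claim.

It follows that $Dt_e^\chi\le(2+H)t_e^\chi$. Since $DK_A\le0$, \eqref{mono} and \eqref{Lam} yield
\[
0\le D\ell_f\le-(1-\varepsilon)H/3+2\varepsilon(2+H).
\]
Thus $H\le13\varepsilon$, and every edge has length at most $2H$.
\end{proof}

So the constraint involving $b$ is inactive. In the free case we now set $\nu_e=-\partial_e\ell_f\ge0$ and $F_e=0$. In both cases define the weights
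\[
m_e=1+|F_e| .
\]
Under MC the two halves of $e_0$ carry opposite flows, so $m_{e_0}$ is well defined and at most $2$. We write $m_A$ and $\sigma_A$ for $m_{e(A)}$ and $\sigma_{e(A)}$, where $\sigma$ refers to $(T,t)$. Conservation of the flow and \eqref{Lam} give
\begin{equation}\label{weights}
m_A\le m_{A'}+m_{A''},\qquad \Lambda_e\le m_e .
\end{equation}
The weights may be of order $n$. The next lemma shows that they are large only where the tree is correspondingly short.

\begin{lemma}\label{total}
We have $|t|=O(\varepsilon)$, and $m_e\sigma_e=O(\varepsilon)$ for every edge.
\end{lemma}

\begin{proof}
Now let $D=\sum_{e\in E}t_e\partial_e$. Rescaling $t$ is feasible in both directions, so $\sum F_et_e=D\ell_f=0$. Since $|F_e|\le F_e+2$, we get $\sum m_et_e\le3|t|$.

Put $y_A=u_A+Du_A\ge0$. By \eqref{psi}, $\psi_A+D\psi_A=O(y_{A'}y_{A''})$, so $y_A\le2t_{e(A)}+O(y_{A'}y_{A''})$. Lemma~\ref{short} and induction give $y_A\le53\varepsilon$.

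Let $Y=\sum_Am_Ay_A$. By \eqref{weights},
\[
\sum_Am_A(\psi_A+D\psi_A)\le O(1)\sum_A(m_{A'}+m_{A''})\,y_{A'}y_{A''}\le O(\varepsilon)\,Y .
\]
Hence $Y\le12|t|+O(\varepsilon)Y$, so that $Y=O(|t|)$.

All $U_e$ are $O(\varepsilon)$, so $D\log P_0\le-|t|/3$. Using \eqref{mono}, \eqref{Lam} and \eqref{weights},
\[
0=D\ell_f\le-\frac{1-\varepsilon}3\,|t|+2\varepsilon+\sum_Am_A\,D\psi_A
\le-\Bigl(\frac13-O(\varepsilon)\Bigr)|t|+2\varepsilon .
\]
This proves $|t|=O(\varepsilon)$. In the free case $m_e\sigma_e\le|t|$, and we are done.

Under MC, let $d(v)$ count the vertices on the path from $o$ to $v$, both included. At each step down the tree the flow grows by at most $1$, since the sibling edge carries at least $-1$. So an edge $e$ with top vertex $v$ has $m_e\le1+d(v)$.

Let $w$ be the parent of $v$, or $w=o$ if $v=o$. Then $m_e\le3d(w)$ and $\sigma_e\le2h_w$. The $d(w)$ vertices from $o$ to $w$ start edge-disjoint paths down to leaves, each of length at least $h_w$. Thus $m_e\sigma_e\le6\,d(w)h_w\le6|t|$.
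\end{proof}

\subsection{The sign of the Hessian at the stationary points}

Let $V$ be the space of directions $\delta$ in the span of $\CC$ that vanish on every edge with $\nu_e>0$ (every such rooted edge, under MC). Dots denote derivatives along $\delta$. Products of vectors, such as $m\delta$, are taken entrywise.

\begin{proposition}\label{hess}
There is an absolute constant $c>0$ such that $\ddot\ell_f\le-(c/\varepsilon)\|\delta\|_2^2$ at $t$, for every $\delta\in V$.
\end{proposition}

\begin{proof}
\textsc{First step: derivatives of the $\psi_A$.} In this step $\delta$ is arbitrary. We have $\dot u_A=\delta_{e(A)}+\dot\psi_A$ and $u_{A'},u_{A''}\le\sigma_A$. By \eqref{psi} and Lemma~\ref{total},
\[
m_A|\dot\psi_A|\le O(\varepsilon)\bigl(|\dot u_{A'}|+|\dot u_{A''}|\bigr).
\]
Therefore, in both the $1$-norm and the $2$-norm,
\begin{equation}\label{first}
\|\dot u\|=O(\|\delta\|),\qquad\|m\dot\psi\|=O(\varepsilon\|\delta\|),\qquad\|m\dot u\|=O(\|m\delta\|).
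\end{equation}
Differentiating twice and using \eqref{weights},
\[
m_A|\ddot\psi_A|\le O(1)(m_{A'}+m_{A''})|\dot u_{A'}\dot u_{A''}|
+O(\varepsilon)\bigl(\dot u_{A'}^2+\dot u_{A''}^2+|\ddot\psi_{A'}|+|\ddot\psi_{A''}|\bigr).
\]
Sum over $A$, apply the Cauchy--Schwarz inequality, and absorb the last two terms into the left side. This gives
\begin{equation}\label{second}
\sum_Am_A|\ddot\psi_A|=O(\|m\delta\|_2^2).
\end{equation}

\textsc{Second step: the gradient and the Hessian.} Put $B_\chi=\sum_i\log K_{A_i}$ for a nonconstant pattern, and $B_\chi=\log(kP_0)$ for a constant one. Each $B_\chi$ is a sum of terms $\log J(u_{A'}+u_{A''})$ over distinct clans $A$, with one extra term $\log J(U_e)$ in the constant case. The first two derivatives of $\log J$ are bounded by $1$ in absolute value. So \eqref{first} and \eqref{second} give
\[
\dot B_\chi=O(\|\delta\|_1),\qquad \ddot B_\chi=O(\|m\delta\|_2^2).
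\]

Take $\delta=\mathbf 1_e$, and put $\kappa=(k-1)/k\ge1/2$. By \eqref{const}, the constant patterns contribute $-\kappa+O(\varepsilon)$ to $\partial_e\ell_f$. The other $B_\chi$ contribute $O(\varepsilon)$, since their total frequency is at most $\varepsilon$. The factors $R_{T_\chi}$ contribute $\Lambda_e+O(\|m\dot\psi\|_1)$. Hence
\begin{equation}\label{grad}
\partial_e\ell_f=\Lambda_e-\kappa+O(\varepsilon).
\end{equation}

Return to a general $\delta$. Let $M^\chi$ be the matrix $M$ of $(T_\chi,t^\chi)$. The second derivative of $\log R_{T_\chi}(t^\chi)$ is
\[
-(\dot t^\chi)^\top M^\chi\,\dot t^\chi+\sum_e\lambda_e^\chi\,\ddot t_e^\chi .
\]
Averaged over $\chi$, the last sum is $O(\|m\delta\|_2^2)$, by \eqref{weights} and \eqref{second}.

If $r(\chi)\ge3$, the numbers $\sigma_e$ of $(T_\chi,t^\chi)$ are at most those of $(T,t)$. If $r(\chi)=2$, then $t_e^\chi=U_e\le2\sigma_e$. In both cases Proposition~\ref{glue} and Lemma~\ref{total} give $M^\chi\succeq(c_1/\varepsilon)\diag(m_e\lambda_e^\chi)$, for a constant $c_1>0$.

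Also $(\dot t_e^\chi)^2\ge\frac12\delta_e^2-2(\dot\psi_A^2+\dot\psi_{A^c}^2)$, where $A,A^c$ are the clans of $e$. Since $\Lambda_e\le m_e$, we obtain
\[
\sum_\chi f_\chi\,(\dot t^\chi)^\top M^\chi\,\dot t^\chi
\ge\frac{c_1}{2\varepsilon}\|\Lambda\delta\|_2^2-\frac{2c_1}{\varepsilon}\|m\dot\psi\|_2^2 .
\]
Together with \eqref{first}, these estimates give
\begin{equation}\label{almost}
\ddot\ell_f\le-\frac{c_1}{2\varepsilon}\|\Lambda\delta\|_2^2+O(\|m\delta\|_2^2).
\end{equation}

\textsc{Third step: comparison of the two norms.} Since $m_e\ge1$, the proposition follows from \eqref{almost} once we show that $\|m\delta\|_2=O(\|\Lambda\delta\|_2)$ on $V$.

Let $\delta\in V$. If $\nu_e=0$, then $m_e\le\Lambda_e+3$ by \eqref{grad}; under MC we also have $m_{e_0}\le2$. Thus $\|m\delta\|_2\le\|\Lambda\delta\|_2+3\|\delta\|_2$, and it remains to bound $\|\delta\|_2$.

In the free case, $\delta_e\ne0$ implies $\partial_e\ell_f=0$. Then $\Lambda_e\ge1/3$ by \eqref{grad}, so $\|\delta\|_2\le3\|\Lambda\delta\|_2$.

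Under MC, write $\delta_e=\eta_{{\rm top}(e)}-\eta_{{\rm bottom}(e)}$ on the rooted edges, with $\eta=0$ at the leaves. Put $\omega_e=\eta_{{\rm top}(e)}^2-\eta_{{\rm bottom}(e)}^2$. Since $F$ is a flow whose sum at the root is zero, $\sum F_e\omega_e=0$. Since $\omega_e=0$ whenever $\nu_e>0$, this says that $\sum\omega_e\,\partial_e\ell_f=0$. We also have
\[
\sum\omega_e\ge\|\eta\|_2^2,\qquad\sum|\omega_e|\le3\|\eta\|_2^2,\qquad
\omega_e\le2\,\delta_e\,\eta_{{\rm top}(e)} .
\]
So \eqref{grad} yields
\[
(\kappa-O(\varepsilon))\,\|\eta\|_2^2\le\sum\Lambda_e\omega_e
\le2\sum\Lambda_e\delta_e\,\eta_{{\rm top}(e)}\le2\sqrt2\,\|\Lambda\delta\|_2\,\|\eta\|_2 .
\]
In the last inequality the two halves of $e_0$ are first combined into one term; they have the same $\Lambda_e$ and the same top vertex. Hence $\|\delta\|_2=O(\|\eta\|_2)=O(\|\Lambda\delta\|_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
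At a stationary point on $\CC^b$, a feasible direction has $\nabla\ell_f\cdot\delta=-\sum\nu_e\delta_e\le0$, with equality only if $\delta\in V$. By Proposition~\ref{hess} and the second-order sufficient condition \cite[Theorem 12.6]{NW}, the point is a strict local maximum. By Lemma~\ref{pass} it is the only stationary point on $\CC^b$, and so it is the maximum there.

By Lemma~\ref{short} this point is stationary on $\CC$, and it does not depend on $b$. Every point of $\CC$ lies in some $\CC^b$. So it is the only stationary point on $\CC$, and it is the global maximum.

Continuity follows as in Theorem~\ref{infinite}. At an interior maximum, $V$ is the whole span of $\CC$, and the implicit function theorem gives analyticity.
\end{proof}

\subsection{The patterns outside the admissible region}

A \emph{split pattern} of an edge $d$ has two states, one on each side of $d$.

\begin{theorem}\label{converse}
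Let $2\le k<\infty$, let $\chi$ be a pattern that is not monophyletic on $T$, and let $\varepsilon>0$. There is an alignment made of $\chi$, constant patterns and split patterns, with parsimony score per site below $\varepsilon$, whose likelihood has at least two local maxima on $\CC_{\rm free}$.
\end{theorem}

\begin{proof}
Here constants may depend on $T$ and $k$. Some state class $Y$ of $\chi$ is not a clan. The subtrees spanned by $Y$ and by its complement then share a vertex, and hence an edge $g$.

Choose $i,j\in Y$ and $a,b\notin Y$, with $a,i$ on one side of $g$ and $j,b$ on the other. These leaves span a quartet made of four outer paths and a central path containing $g$. Call their lengths $L_a,L_b,L_i,L_j$ and $L_c$. Let $W$ be the set of pendant edges of the remaining leaves.

\textsc{First step: background data.} By Lemma~\ref{prune}, a split pattern of $d$ has probability $P_d=P_0\,\rho(U_d)$, where
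\[
\rho(U)=\frac{1-\ee^{-U}}{1+(k-1)\ee^{-U}},\qquad
\frac1{\ee^U-1}\le(\log\rho)'(U)\le\frac1U+1 .
\]
Take a small $\tau>0$ for which $\alpha=\kappa(1-\ee^{-\tau})$ is rational. Give frequency $\alpha$ to one split pattern of each $w\in W$, and the remaining frequency to a constant pattern. The log-likelihood of these data is $\ell^\circ=\log P_0+\alpha\sum_{w\in W}\log\rho(U_w)$.

Let $\mathcal N$ be the box where $t_w\in[\tau/2,3\tau/2]$ for $w\in W$, and $t_e\in[0,\tau]$ for the other edges. On it, \eqref{psi} gives $\partial_eU_d=O(\tau)$ for $e\ne d$. Hence
\begin{equation}\label{back}
\partial_e\ell^\circ=-\kappa+O(\tau)\le-1/3\qquad(e\notin W).
\end{equation}
When all lengths outside $W$ vanish, $\ell^\circ$ is a constant plus $\sum_w\bigl(\alpha\log p_w+(1-\alpha)\log(1-p_w)\bigr)$, where $p_w=\kappa(1-\ee^{-t_w})$. So the only maximum of $\ell^\circ$ on $\mathcal N$ is the point $t^\circ$ that equals $\tau$ on $W$ and $0$ elsewhere.

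Let $\bar P$ be the probability that no two of $a,b,i,j$ with different states are joined. Cutting the edges of $W$ shows that $c_\tau\bar P\le P_\chi\le\bar P$ on $\mathcal N$, for some $c_\tau>0$. If $L_a=L_b=0$ and $e$ lies on the outer path of $a$, then \eqref{cut} gives
\begin{equation}\label{out}
\partial_eP_\chi\le P_\chi^e\le L_j(L_i+L_c).
\end{equation}
The symmetric bound holds on the outer path of $b$.

\textsc{Second step: the case $\chi(a)=\chi(b)$.} Let $\ell=\ell^\circ+\varphi\log P_\chi$, with $\varphi\to0$. Maximize $\ell$ on the face $L_a=L_b=L_c=0$ of $\mathcal N$. The maximizer tends to $t^\circ$, so it is a local maximum on the corresponding face of $\CC_{\rm free}$.

On this face $P_\chi$ has the order of $L_iL_j$, and $P_\chi^e\le L_iL_j$ for $e$ on the central path. With \eqref{back} and \eqref{out}, we get $\partial_e\ell\le-1/3+O_\tau(\varphi)<0$ for every edge that the face sets to zero.

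So the maximizer is a local maximum on $\CC_{\rm free}$, and it has $L_iL_j>0$. Exchanging $(a,b)$ with $(i,j)$ gives a second local maximum, which has $L_i=L_j=0$.

\textsc{Third step: the case $\chi(a)\ne\chi(b)$.} Let $G$ consist of $g$ and the pendant edges of $i$ and $j$. Put
\[
\ell=\ell^\circ+\beta\sum_{d\in G}\log P_d+\varphi\log P_\chi,\qquad\varphi=\beta^{5/4},\quad\beta\to0 .
\]
Let $t$ maximize $\ell$ on the face $L_a=L_b=0$ of $\mathcal N$. On this face $P_\chi$ has the order of $L_iL_jL_c$.

Comparison with the point $t^\circ+\beta\mathbf 1_G$ gives $\ell^\circ(t)\ge\ell(t)\ge\ell^\circ(t^\circ)-O_\tau(\beta\log(1/\beta))$. Hence $t\to t^\circ$, and by \eqref{back} the lengths $L_i,L_j,L_c$ are $O_\tau(\beta\log(1/\beta))$.

For $d\in G$ we have $\partial_d\ell\le0$. The weights in $\ell$ add up to at most $2$, so \eqref{cut} gives $\beta(\log\rho)'(U_d)\le2$. In particular $U_d\ge\beta/3$. Bounding the three $U_d$ by the paths from $i$ to $a$, from $j$ to $b$ and from $a$ to $b$, we find $L_i,L_j,L_c\ge\beta/3$.

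For $e$ on the outer paths of $a$ and $b$, these bounds, together with \eqref{back} and \eqref{out}, give
\[
\partial_e\ell\le-1/3+O(\tau)+O_\tau(\varphi/\beta)<0 .
\]
So $t$ is a local maximum on $\CC_{\rm free}$.

It is not global. Add $\varphi$ to the pendant edges of $a$ and $b$. Then $P_\chi$ rises from $O_\tau(\beta^3\log^3(1/\beta))$ to at least a constant times $\varphi^2=\beta^{5/2}$. The last term of $\ell$ thus gains $\varphi$ times a quantity that tends to infinity, while by \eqref{cut} the other terms lose $O(\varphi)$. A global maximum exists by Lemma~\ref{edge}, and it is a second local maximum.

In both cases the weights can be chosen rational and then normalized. The parsimony score per site is below $\varepsilon$ when $\tau$, $\beta$ and $\varphi$ are small.
\end{proof}

\begin{remark}\rm
Theorem~\ref{infinite} concerns characters whose states practically never recur, such as whole alleles at a locus. Concavity is preserved by linear substitutions in the lengths. So part (i) also covers missing data, known site-specific rates, unresolved trees and leaves sampled at given heights.

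For DNA, Theorem~\ref{finite} covers every alignment with a small enough proportion of variable sites, each of which can be explained by one substitution on $T$. Absence of homoplasy is not enough: the pattern $(A,C\,|\,C,G)$ on a quartet has none, and Theorem~\ref{converse} applies to it.

We have not computed $\varepsilon_0$. For $n=3$ our region imposes no ordering on the frequencies but requires low divergence, so it complements the region of \cite{AA} and does not contain it.
\end{remark}

\section*{Appendix}

We compute the formulas of Lemma~\ref{triplet}. Assume first that all $s_i>0$. With $\{i,j,l\}=\{1,2,3\}$, put
\[
g_i=1/s_i,\qquad w_i=g_i(1+g_i),\qquad G=1+g_1+g_2+g_3,\qquad d_i=g_j+g_l-g_i .
\]
No two leaves are joined exactly when at most one edge is uncut. So $R_S=G\prod_i(1-\ee^{-u_i})$. Using $\partial_ig_i=-w_i$ and $\partial_iw_i=-w_i(1+2g_i)$, we get
\[
\lambda_i=g_i-\frac{w_i}G=\frac{s_j+s_l}{p+q},\qquad
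M=\diag\Bigl(\frac{w_id_i}G\Bigr)+\frac{ww^\top}{G^2}.
\]
Expansion gives the two polynomial identities
\begin{align*}
Gd_jd_l+w_jd_l+w_ld_j&=w_i(G-1)+2g_1g_2g_3,\\
Gd_1d_2d_3+w_1d_2d_3+w_2d_1d_3+w_3d_1d_2&=2g_1g_2g_3(1+G).
\end{align*}
With $\Pi=w_1w_2w_3/G^3$, the determinant and the adjugate of $M$ are therefore
\begin{gather*}
\det M=2\,\Pi\,g_1g_2g_3\,\frac{1+G}G,\\
(\operatorname{adj}M)_{ii}=\Pi\Bigl(G-1+\frac{2g_1g_2g_3}{w_i}\Bigr),\qquad
(\operatorname{adj}M)_{ij}=-\Pi\,d_l .
\end{gather*}
Hence
\[
y^\top(\operatorname{adj}M)\,y=\Pi\sum_{i=1}^3\Bigl(\frac{2g_1g_2g_3}{w_i}\,y_i^2+g_i(y_j+y_l-y_i)^2\Bigr).
\]
Dividing by $\det M$ and using $G/(1+G)=(p+q)/(p+2q)$ gives \eqref{sos}.

Both $M$ and the matrix of the form \eqref{sos} are continuous where $R_S>0$. So they remain inverse to each other when one $s_i$ is zero, and the formula for $\lambda_i$ extends in the same way.

\end{document}
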